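# Know What You Do: A Short Proof of the Inference-Observability Theorem, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ritsuka and Rudie state that a decentralized control problem with conditional decisions is solvable exactly when it is controllable and its Kripke structure is inference-observable. We give a short proof, under their modelling conventions, of a corrected form of this theorem. Sufficiency needs no added hypothesis and follows from a policy with three decisions per event. Necessity follows from two applications of one lemma, provided that either the supervisors run on the plant's observers or the plant model is *refined*. A model is refined if its state determines whether each supervisor knows that an event can be enabled, and likewise disabled. Every problem has a refined model with the same languages. An eight-state example shows that necessity is false if the proviso is dropped.

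**Keywords:** Discrete-Event Systems · Supervisory Control · Epistemic Logic

## 1 Introduction

When several supervisors share control of a discrete-event system, each acts on a partial view, and a *fusion rule* turns their votes into one decision. The earliest rules took Boolean votes (Cieslak et al., 1988; Rudie and Wonham, 1992). Yoo and Lafortune (2004) added conditional votes, which other supervisors may overrule, and characterized the achievable languages. Kumar and Takai (2007) generalized this to any finite number of levels of inference. These characterizations are conditions on strings.

Ricker and Rudie (2007) expressed conditional voting through nested knowledge. Ritsuka and Rudie (2021), henceforth RR, extended that account to five decisions, any number of supervisors, and a default for each event. Their main theorem (RR, Section 3.5) says that supervisors exist if and only if the specification is controllable and a certain finite Kripke structure is *inference-observable*. Theirs is the only proof of this epistemic statement that we know of. Its sufficiency half takes a six-clause policy through eight cases, several with subcases, and must exclude conflicting votes along the way.

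This paper shortens the argument in both directions. Once the default of an event is fixed, three of the five decisions suffice. These three cannot conflict, so sufficiency has just two cases. For necessity, we use twice the fact that a supervisor knows whatever is true every time it casts its present vote.

That fact needs a hypothesis in RR's finite structure, and so does their theorem: **its "only if" direction is false for arbitrary plant models and arbitrary finite-state supervisors** (Section 4). We prove the "if" direction as stated. We prove the "only if" direction for observer-based supervisors on every model, and for arbitrary supervisors on refined models. Passing to a refined model changes neither language, so we obtain a necessary and sufficient condition for every instance of the control problem.

Several ingredients have precedents. Our policy is that of Ricker and Rudie (2007) with the decision **off** removed, written with RR's operator for many supervisors. As we recall it, pairing one conditional decision with the opposite unconditional one also occurs in the work on diagnosis by Wang et al. (2007). Ritsuka and Rudie (2022) study redundancy among decisions by means of graph morphisms. Lemma 3.4 is a form of the knowledge of preconditions principle (Moses, 2016). Repeating the subset construction to capture nested knowledge is an established technique (van der Meyden, 1998). No result of these works is assumed below.

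## 2 Preliminaries

We follow the setting of RR and make explicit two conventions that their proof uses.

### 2.1 Discrete-Event Systems

A *model* $(G,E)$ consists of a deterministic finite automaton $G=(\Sigma,Q,\delta,q_0)$, the plant, and a subautomaton $E$ with state set $Q^E\ni q_0$. They generate prefix-closed languages $L(E)\subseteq L(G)$. Strings in $L(E)$ are *legal*. The first convention is that the plant state determines legality:

$$L(E)=\{s\in L(G)\mid \delta(q_0,s)\in Q^E\}. \tag{1}$$

This can always be arranged by letting the plant state record whether the run has left $E$.

### 2.2 Decentralized Supervisory Control with Partial Observations

Supervisor $i\in\mathcal N=\{1,\dots,n\}$ controls the events in $\Sigma_{i,c}$ and observes those in $\Sigma_{i,o}$, through the natural projection $P_i$. Put $\Sigma_c=\bigcup_i\Sigma_{i,c}$, $\Sigma_{uc}=\Sigma-\Sigma_c$ and $\mathcal N_\sigma=\{i\mid\sigma\in\Sigma_{i,c}\}$. The language $L(E)$ is *controllable* if $L(E)\Sigma_{uc}\cap L(G)\subseteq L(E)$.

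A supervisor is a map

$$f_i:P_iL(G)\times\Sigma_{i,c}\to\{\textbf{on},\ \textbf{off},\ \textbf{weak on},\ \textbf{weak off},\ \textbf{abstain}\}.$$

It is *finite-state* if a finite Moore machine computes it. The *observer* $G_i^{obs}$ is the subset automaton whose state, after the plant generates $s$, is the estimate

$$w_i(s)=\{\delta(q_0,t)\mid t\in L(G),\ P_i(t)=P_i(s)\}.$$

A supervisor is *observer-based* if its decisions after $s$ depend only on $w_i(s)$. Such a supervisor is finite-state.

Each $\sigma\in\Sigma_c$ has a *default*, either **enable** or **disable**. The fused decision $f_{\mathcal N}(s,\sigma)$ is obtained from the votes $f_i(P_i(s),\sigma)$, $i\in\mathcal N_\sigma$, as follows.

| Votes | Fused decision |
|---|---|
| some **on**, no **off** | **enable** |
| some **off**, no **on** | **disable** |
| no **on** or **off**; some **weak on**, no **weak off** | **enable** |
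| no **on** or **off**; some **weak off**, no **weak on** | **disable** |
| all **abstain** | the default |

Other combinations are conflicts, on which the rule is undefined. The closed-loop language $L(f_{\mathcal N}/G)$ is the least language that contains $\varepsilon$ and, together with $s$, every $s\sigma\in L(G)$ such that $\sigma\in\Sigma_{uc}$ or $f_{\mathcal N}(s,\sigma)=\textbf{enable}$.

**Problem 2.1 (Decentralized Supervisory Control and Observation Problem, DSCOP).** Find supervisors such that $L(f_{\mathcal N}/G)=L(E)$.

The second convention is that a solution must have a defined fused decision whenever $s$ is legal, $\sigma\in\Sigma_c$ and $s\sigma\in L(G)$.

### 2.3 Epistemic Logic

Let $G'$ be the accessible part of $G\times G_1^{obs}\times\dots\times G_n^{obs}$, where an observer stays put on events it does not see. Then $L(G')=L(G)$, and $s$ leads $G'$ to

$$w(s)=(\delta(q_0,s),w_1(s),\dots,w_n(s)).$$

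The states $w=(w_e,w_1,\dots,w_n)$ of $G'$ are the *worlds* of the Kripke structure $I(G,E)$. Each satisfies $w_e\in w_i$ for all $i$. A world is *legal* if its plant state $w_e$ lies in $Q^E$. By (1), the legal worlds are exactly the $w(s)$ with $s$ legal.

Write $v\sim_i w$ if $v$ and $w$ are both legal and $v_i=w_i$. The atom $\sigma_G$ (resp. $\sigma_E$) holds at $w$ if $\sigma$ is defined at $w_e$ in $G$ (resp. $E$). Boolean connectives are read as usual, and $K_i\psi$ holds at $w$ if $\psi$ holds at every $v\sim_i w$.

We evaluate formulae only at legal worlds. There $\sim_i$ is an equivalence relation, so *knowledge is true*: $K_i\psi$ implies $\psi$. For legal $s$, we write $s\models\psi$ if $\psi$ holds at $w(s)$.

### 2.4 Inference-Observability

For an event $\sigma\in\Sigma_c$ given by the context, put

$$
\begin{aligned}
\underline e&=\sigma_E &&\text{(must enable)}, &\qquad e&=\neg\underline d &&\text{(can enable)},\\
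\underline d&=\sigma_G\wedge\neg\sigma_E &&\text{(must disable)}, &\qquad d&=\neg\underline e &&\text{(can disable)}.
\end{aligned}
$$

For legal $s$, we have $s\models\underline e$ iff $s\sigma\in L(E)$, and $s\models\underline d$ iff $s\sigma\in L(G)-L(E)$. The formula $O_i\psi=\bigvee_{j\in\mathcal N_\sigma,\,j\ne i}K_j\psi$ says that a supervisor other than $i$ knows $\psi$.

**Definition 2.2 (RR).** The structure $I(G,E)$ is *inference-observable* if each $\sigma\in\Sigma_c$ has a formula $\phi_\sigma\in\{e,d\}$ such that every legal world satisfies at least one of the following, where $i$ ranges over $\mathcal N_\sigma$:

$$\textstyle\bigvee_i K_ie, \tag{2.1}$$

$$\textstyle\bigvee_i K_id, \tag{2.2}$$

$$\textstyle\bigvee_i K_i(\underline e\Rightarrow O_ie), \tag{2.3}$$

$$\textstyle\bigvee_i K_i(\underline d\Rightarrow O_id), \tag{2.4}$$

$$\phi_\sigma. \tag{2.5}$$

We say that $\phi_\sigma=e$ *matches* the default **enable**, and that $\phi_\sigma=d$ matches **disable**.

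## 3 Characterizing Solvability

We first express the control requirement one event at a time. We then relate knowledge in the finite structure to strings and to votes, after which the theorem is quickly proved.

### 3.1 Restating the Control Requirement

**Lemma 3.1.** Supervisors solve DSCOP iff $L(E)$ is controllable and, for all legal $s$ and all $\sigma\in\Sigma_c$,

$$
f_{\mathcal N}(s,\sigma)=\textbf{enable}\ \text{ if } s\models\underline e,
\qquad
f_{\mathcal N}(s,\sigma)=\textbf{disable}\ \text{ if } s\models\underline d. \tag{3}
$$

*Proof.* By induction on length, $L(f_{\mathcal N}/G)=L(E)$ iff the following holds for every legal $s$ and every $s\sigma\in L(G)$: the string $s\sigma$ is legal exactly when $\sigma$ is uncontrollable or enabled after $s$. For $\sigma\in\Sigma_{uc}$, this is controllability. For $\sigma\in\Sigma_c$, together with definedness of the fused decision, it is (3). ∎

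### 3.2 Refining the Model

Call $\psi$ a *state formula* if its truth at a legal world depends only on the plant state. Both $e$ and $d$ are state formulae. Call a model *refined* if $K_je$ and $K_jd$ are state formulae too, for all $\sigma\in\Sigma_c$ and $j\in\mathcal N_\sigma$. This holds, for instance, when $G'$ is isomorphic to $G$, as in the example of RR's Section 4.

**Lemma 3.2.** Let $s$ be legal and $\psi$ a state formula. Then $s\models K_i\psi$ iff $t\models\psi$ for all legal $t$ with $P_i(t)=P_i(s)$.

*Proof.* Every such $t$ has $w(t)\sim_i w(s)$, which gives "only if". Conversely, let $v\sim_i w(s)$. Since $v_e\in v_i=w_i(s)$, some $t$ with $P_i(t)=P_i(s)$ leads the plant to $v_e$. By (1), $t$ is legal. So $\psi$ holds at $w(t)$, and hence at $v$, which has the same plant state. ∎

Let $E'$ be the restriction of $G'$ to the legal worlds. By (1), the model $(G',E')$ generates the same two languages as $(G,E)$ and again satisfies (1).

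**Lemma 3.3.** The model $(G',E')$ is refined.

*Proof.* By Lemma 3.2, whether a legal $s$ satisfies $K_je$ depends on the model only through its two languages. The answer is therefore the same in both models. In $(G,E)$ it is determined by $w(s)$, which is the plant state that $s$ reaches in $(G',E')$. The same applies to $K_jd$. ∎

### 3.3 Deriving Knowledge from Action

**Lemma 3.4.** Fix $\sigma\in\Sigma_c$, a supervisor $i\in\mathcal N_\sigma$, a decision $x$ and a formula $\psi$. Assume that $f_i$ is observer-based or that $\psi$ is a state formula. If $\psi$ holds after every legal string at which $i$ votes $x$, then so does $K_i\psi$.

*Proof.* Let $i$ vote $x$ after the legal string $s$. It then votes $x$ after every legal $t$ with $P_i(t)=P_i(s)$, so Lemma 3.2 settles the case of a state formula. If $f_i$ is observer-based, write any $v\sim_i w(s)$ as $w(t)$ with $t$ legal. Then $w_i(t)=w_i(s)$, so $i$ votes $x$ after $t$, and $\psi$ holds at $v$. ∎

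### 3.4 Reducing the Decision Set

**Theorem 3.5.** Fix a default for each $\sigma\in\Sigma_c$, and let $\phi_\sigma$ match it.

**(a)** Suppose that some supervisors solve DSCOP, and that either they are observer-based or $(G,E)$ is refined. Then $L(E)$ is controllable and $I(G,E)$ is inference-observable with these $\phi_\sigma$.

**(b)** Suppose that $L(E)$ is controllable and $I(G,E)$ is inference-observable with these $\phi_\sigma$. Then DSCOP is solved by observer-based supervisors that use at most three decisions per event and never conflict.

Informally, take the default to be **enable**. A vote **on** is never overruled, so whoever casts it knows that enabling is safe. A negative vote is overruled only by **on**, so whoever casts it knows that any mistake will be corrected. This is line (2.3). Conversely, these two kinds of knowledge are all that the supervisors need.

*Proof.* By Lemma 3.1, controllability is accounted for, and we may treat (3) for one event $\sigma$ at a time. Consider the exchange

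$$\underline e\leftrightarrow\underline d,\quad e\leftrightarrow d,\quad \textbf{on}\leftrightarrow\textbf{off},\quad \textbf{weak on}\leftrightarrow\textbf{weak off},\quad \textbf{enable}\leftrightarrow\textbf{disable}.$$

It preserves the fusion rule, requirement (3), Definition 2.2 and refinedness. So assume that the default is **enable** and $\phi_\sigma=e$. All strings below are legal.

**(a)** In a refined model, $e$ and $\underline e\Rightarrow O_ie$ are state formulae. Under either hypothesis, therefore, Lemma 3.4 applies to both.

1. Whenever $j$ votes **on**, the fused decision is not **disable**, so $e$ holds by (3). By Lemma 3.4, $K_je$ holds whenever $j$ votes **on**.

2. Whenever $i$ votes **off** or **weak off**, the formula $\underline e\Rightarrow O_ie$ holds. Indeed, $\underline e$ forces the fused decision **enable**. Given $i$'s vote, this requires some $j\ne i$ to vote **on**, and then $K_je$ holds by step 1. By Lemma 3.4, $K_i(\underline e\Rightarrow O_ie)$ holds whenever $i$ votes **off** or **weak off**.

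Now take any legal world $w(s)$. If (2.5) fails there, then $s\models\underline d$, so the fused decision is **disable**. This is not the default, so some $i$ votes **off** or **weak off**. Step 2 gives (2.3).

**(b)** At a legal world $w$, let supervisor $i\in\mathcal N_\sigma$ vote

$$
\begin{cases}
\textbf{on} & \text{if } K_ie,\\
\textbf{weak off} & \text{if } \neg K_ie\wedge K_i(\underline e\Rightarrow O_ie),\\
\textbf{abstain} & \text{otherwise.}
\end{cases}
$$

This vote depends only on $w_i$. At observer states that occur in no legal world, let $i$ abstain. The supervisors are then observer-based. On these three decisions the fusion rule is always defined, and it yields **disable** exactly when someone votes **weak off** and nobody votes **on**. We check (3).

*Suppose $s\models\underline e$.* If some $i$ votes **weak off**, then $O_ie$ holds because knowledge is true, so some $j$ votes **on**. The fused decision is therefore **enable**.

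*Suppose $s\models\underline d$.* Then $e$ is false, so (2.1) and (2.5) fail and nobody votes **on**. Here (2.4) implies (2.2), because knowledge is true and $\underline d$ holds. In turn (2.2) implies (2.3), because $d=\neg\underline e$. Hence (2.3) holds, someone votes **weak off**, and the fused decision is **disable**. ∎

Leaving the defaults to be chosen, as RR do, gives the characterization.

**Corollary 3.6.** Let $(G,E)$ be any model as in Section 2.1, and let the defaults be chosen along with the supervisors.

1. DSCOP has an observer-based solution iff $L(E)$ is controllable and $I(G,E)$ is inference-observable.
2. DSCOP has a solution iff it has a finite-state solution, iff $L(E)$ is controllable and $I(G',E')$ is inference-observable. If $(G,E)$ is already refined, $I(G,E)$ may be used in place of $I(G',E')$.

*Proof.* Item 1 and the last sentence of item 2 are Theorem 3.5. Whether given supervisors solve DSCOP depends on the model only through its languages. So the rest is Theorem 3.5 applied to $(G',E')$, which is refined by Lemma 3.3. ∎

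## 4 Showing That the Correction Is Needed

RR assert item 2 of Corollary 3.6, for finite-state supervisors, with $I(G,E)$ for every model. The following problem has a finite-state solution although $I(G,E)$ is not inference-observable.

The plant has initial state $0$ and transitions

$$
0\xrightarrow{\beta_1}1,\qquad 0\xrightarrow{\alpha}2,\qquad 2\xrightarrow{\beta_2}3,
$$

$$
1\xrightarrow{\mu}4,\qquad 2\xrightarrow{\mu}4,\qquad 0\xrightarrow{\mu}5,\qquad 3\xrightarrow{\mu}5,\qquad 4\xrightarrow{\gamma}6,\qquad 5\xrightarrow{\gamma}7.
$$

Obtain $E$ by deleting state $7$. Let $\Sigma_{1,o}=\{\alpha,\mu,\gamma\}$, $\Sigma_{2,o}=\{\beta_1,\beta_2,\mu,\gamma\}$ and $\Sigma_{1,c}=\Sigma_{2,c}=\{\gamma\}$. Then (1) holds and $L(E)$ is controllable. The event $\gamma$ must be enabled at state $4$ and disabled at state $5$.

*The problem is solvable.* The table lists the four strings after which $\gamma$ can occur, with each supervisor's observation and vote. On all other observations the supervisors abstain.

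| String | State | Supervisor 1 | Supervisor 2 | Fused decision |
|---|---|---|---|---|
| $\beta_1\mu$ | 4 | $\mu$: **weak off** | $\beta_1\mu$: **on** | **enable** |
| $\mu$ | 5 | $\mu$: **weak off** | $\mu$: **abstain** | **disable** |
| $\alpha\mu$ | 4 | $\alpha\mu$: **weak on** | $\mu$: **abstain** | **enable** |
| $\alpha\beta_2\mu$ | 5 | $\alpha\mu$: **weak on** | $\beta_2\mu$: **off** | **disable** |

Each supervisor votes consistently on equal observations, and (3) holds for either default. Since $L(G)$ is finite, the supervisors are finite-state.

*The structure is not inference-observable.* With $X=\{4,5\}$, we have

$$w(\alpha\mu)=(4,X,X),\qquad w(\mu)=(5,X,X).$$

These worlds are related by both $\sim_1$ and $\sim_2$. The first satisfies $\underline e$ and the second $\underline d$, so no supervisor knows $e$ or $d$ at either. Hence $\underline e\Rightarrow O_ie$ fails at the first and $\underline d\Rightarrow O_id$ fails at the second, for both $i$. Lines (2.1)–(2.4) therefore fail at both worlds. Each choice of $\phi_\gamma$ fails at one of them.

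The cause is that supervisor 1 can tell $\mu$ from $\alpha\mu$, while its observer cannot. In the **weak off** case of their necessity proof, RR pass from $w(s')\sim_i w(s)$ to $f_i(P_i(s'),\sigma)=f_i(P_i(s),\sigma)$. That step is valid for observer-based supervisors, but it fails for supervisor 1 above.

## 5 Conclusion

For a fixed default, one nested knowledge formula carries both directions of the argument. Where the default is wrong, the other lines of inference-observability either fail or imply that formula. Three decisions are thus enough, and no conflicts need to be analysed.

Together with controllability, inference-observability of $I(G,E)$ characterizes what observer-based supervisors can achieve. Supervisors with more memory can achieve strictly more. Their power is characterized by the same condition on a refined model, and $(G',E')$ is always one.
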